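# THE LOSS OF ACCURACY IN LAGRANGE MULTIPLIER THEOREMS FOR WEAK E-OPTIMAL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex set-valued vector optimization problems with solid ordering cones, an objective space of dimension $m\le\infty$, a constraint space of finite dimension $n$, and a Slater point. Let $E$ be any improvement set, convex or not, contained in the ordering cone. We ask how much $E$ must be dilated before every weak $E$-optimal point has an operator Lagrange multiplier. For positive operators the factor $\min\{m,n+1\}$ suffices, and for all finite $m$ and $n$ linear programs show that no smaller factor does. For operators without sign restriction the factor drops to $31\sqrt{\min\{m,n\}}$. For finite $m$ and $n\ge2$ it cannot be brought below $\frac1{80}\sqrt{\min\{m,n/\ln n\}}$. We also obtain the exact factor for positive multipliers under $\ell_p$ tolerances in the Pareto order, and the corresponding limit for strong $E$-duality.

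2020 *Mathematics Subject Classification*: 90C29, 90C46, 52A35.

*Key words and phrases*: Improvement set, Weak $E$-optimal solution, Lagrange multiplier, Lower bound, Weak $E$-duality, Vector optimization.

## 1. Introduction

Improvement sets describe exact and approximate solutions of vector optimization problems in one language. They were introduced by Chicco et al. [1] and carried over to locally convex spaces by Gutiérrez et al. [2]. Lagrange multiplier theorems were proved for weak $\varepsilon$-minimal solutions by Rong and Wu [3], and under near subconvexlikeness by Yang et al. [4]. Zhao, Yang and Peng [5] extended these theorems to weak $E$-optimal solutions. They obtained a positive multiplier of rank at most one, and from it strong $E$-duality. Related results treat approximate proper solutions [6] and ordering cones with empty interior [7], again under assumptions of near subconvexlikeness type. Other authors have enlarged the class of multipliers to weakly positive operators [8] or to convex processes [9, 10].

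The hypothesis in [5], near $(E\times P)$-subconvexlikeness, restricts the problem and the set $E$ jointly. It holds when both are convex. However, one of the most natural tolerances, going back to Tanaka [11], rules out the improvements whose norm exceeds a given number, and this set $E$ is usually not convex. The hypothesis can then fail even for a linear program. One may still hope for a multiplier with respect to a dilated set $cE$, that is, with the admissible error multiplied by $c$. As far as we know, the required size of $c$ has not been determined.

We study this question for convex problems with a Slater point and improvement sets contained in the ordering cone. Let $\gamma^+(m,n)$ and $\gamma(m,n)$ be the best factors for positive and for arbitrary operators, where $m$ and $n$ are the dimensions of the objective and constraint spaces. For finite $m$ and $n$ we prove

$$\gamma^+(m,n)=\min\{m,n+1\},\tag{1}$$

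$$\tfrac1{80}\sqrt{\min\{m,n/\ln n\}}\le\gamma(m,n)\le31\sqrt{\min\{m,n\}}\qquad(n\ge2).\tag{2}$$

Both upper bounds hold also for $m=\infty$. Thus the multipliers used in [5] give a loss linear in the dimension, and positive operators of higher rank do no better in the worst case. Giving up positivity reduces the loss to about its square root. The two sides of (2) have the same order when $m\le n/\ln n$, and their ratio is always $O(\sqrt{\ln n})$. We prove (1) in Sections 3 and 4, prove (2) in Sections 5 and 6, and apply the results to duality in Section 7.

## 2. Preliminaries

Let $X$ be a real linear space, $Y$ a real locally convex Hausdorff space of dimension $1\le m\le\infty$, and $Z$ a Euclidean space of dimension $1\le n<\infty$. Let $K\subset Y$ and $P\subset Z$ be closed convex pointed cones with nonempty interiors, and let $K^+$ and $P^+$ be their positive dual cones. We write $L(Z,Y)$ for the linear operators from $Z$ to $Y$. The *positive* operators form the set $L^+=\{T\in L(Z,Y)\mid T(P)\subset K\}$. In a coordinate space, $\mathbf 1_J$ is the indicator vector of a set $J$ of coordinates and $\mathbf 1=(1,\dots,1)$.

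**Definition 2.1.** [1, 2]. A nonempty set $E\subset Y$ is an *improvement set* if $0\notin E$ and $E+K=E$.

For such a set $\operatorname{int}E=E+\operatorname{int}K$ [5, Lemma 2.1], and hence $\operatorname{int}E+K=\operatorname{int}E$. Every $cE$ with $c>0$ is again an improvement set. If $E\subset K$, then $cE$ decreases as $c$ increases. For $K=\mathbb R^m_+$ the basic examples are
$$E_p=\{u\in\mathbb R^m_+\mid\|u\|_p\ge1\},\qquad1\le p\le\infty.$$

Let $S\subset X$, and let $F:S\rightrightarrows Y$ and $G:S\rightrightarrows Z$ have nonempty values. We study the problem
$$\text{(VP)}\qquad\min F(x)\quad\text{s.t.}\quad x\in C=\{x\in S\mid G(x)\cap(-P)\ne\varnothing\}.$$
Its Lagrangian is $L(x,T)=F(x)+T(G(x))$, and we put $L(S,T)=\bigcup_{x\in S}L(x,T)$.

We call (VP) *regular* if the set $\bigcup_{x\in S}(F(x)+K)\times(G(x)+P)$ has convex closure and $G(\hat x)\cap(-\operatorname{int}P)\neq\varnothing$ for some $\hat x\in S$. Every cone-convex problem with a Slater point is regular. We call (VP) *linear* if $S$ is a polyhedron in a finite-dimensional space, $F$ and $G$ are single-valued and linear, $K=\mathbb R^m_+$ and $P=\mathbb R^n_+$.

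**Definition 2.2.** [5]. A pair $(x_0,y_0)$ with $x_0\in C$ and $y_0\in F(x_0)$ is a *weak $E$-optimal point* of (VP) if $(y_0-\operatorname{int}E)\cap F(C)=\varnothing$.

**Definition 2.3.** Let $x_0\in C$ and $y_0\in F(x_0)$. An operator $T\in L(Z,Y)$ is an *$E$-multiplier* at $(x_0,y_0)$ if
$$(y_0-\operatorname{int}E)\cap\big(L(S,T)+T(P)\big)=\varnothing.$$

**Remark 2.1.** Since $F(C)\subset L(S,T)+T(P)$, every $E$-multiplier certifies weak $E$-optimality, whatever its sign. The term $T(P)$ accounts for the slack variables and can be omitted when $T\in L^+$. Hence, if $0\in G(x_0)$, a positive $T$ is an $E$-multiplier exactly when $(x_0,y_0)$ is a weak $E$-optimal point of $L(\cdot,T)$ on $S$. This is the property of the multiplier constructed in [5, Theorem 5.1].

**Definition 2.4.** The number $\gamma(m,n)$ is the infimum of all $c\ge1$ with the following property: for every regular problem with $\dim Y=m$ and $\dim Z=n$, and every improvement set $E\subset K$, each weak $E$-optimal point has a $cE$-multiplier. Requiring the multiplier to be positive defines $\gamma^+(m,n)$.

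Given $x_0\in C$ and $y_0\in F(x_0)$, put
$$M=\operatorname{cl}\bigcup_{x\in S}\big(y_0-F(x)-K\big)\times\big(G(x)+P\big),\qquad M_0=\{u\in Y\mid(u,0)\in M\}.$$
Then $(0,0)\in M$ and $M+(-K)\times P=M$. Because $\operatorname{int}E$ is open and stable under addition of $K$, an operator $T$ is an $E$-multiplier if and only if
$$u-Tz\notin\operatorname{int}E,\qquad\forall(u,z)\in M.\tag{3}$$
If (VP) is regular, then $M$ is convex and contains a point $(\hat u,\hat z)$ with $\hat z\in-\operatorname{int}P$.

Fix $k_0\in\operatorname{int}K$ and let $B=\{\mu\in K^+\mid\mu(k_0)=1\}$. The elements of $B$ are bounded by $1$ in absolute value on the neighborhood $(K-k_0)\cap(k_0-K)$ of the origin. So $B$ is weak* compact by the Alaoglu–Bourbaki theorem.

**Lemma 2.1.** *Let (VP) be regular.*

(i) *If an open set $O\subset Y$ meets $M_0$, then $O\times(-\operatorname{int}P)$ meets $M$.*

(ii) *If $(x_0,y_0)$ is a weak $E$-optimal point, then $M_0\cap\operatorname{int}E=\varnothing$.*

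(iii) *If $D\subset Y$ is nonempty and convex and $M_0\cap(D+\operatorname{int}K)=\varnothing$, then there is $(\mu,\varphi)\in B\times P^+$ with $\mu(u)-\varphi(z)\le\mu(d)$ for all $(u,z)\in M$ and $d\in D$.*

*Proof.* (i) If $u\in O\cap M_0$, then $(1-t)(u,0)+t(\hat u,\hat z)$ lies in both sets for small $t>0$.

(ii) Otherwise, by (i), the open set $\operatorname{int}E\times(-\operatorname{int}P)$ meets $M$. It then meets $(y_0-F(x)-K)\times(G(x)+P)$ for some $x\in S$. This $x$ is feasible and $y_0-F(x)$ meets $\operatorname{int}E$, a contradiction.

(iii) If $(u,z)\in M$ and $z\in-P$, then $u\in M_0$. So $M$ misses the open convex set $(D+\operatorname{int}K)\times(-\operatorname{int}P)$. Separation gives $(\mu,\varphi)\ne(0,0)$ with
$$\mu(u)-\varphi(z)\le\mu(d+k)+\varphi(z')$$
for all $(u,z)\in M$, $d\in D$, $k\in\operatorname{int}K$ and $z'\in\operatorname{int}P$. Scaling $k$ and $z'$ shows that $\mu\in K^+$ and $\varphi\in P^+$. Letting them tend to $0$ gives the required inequality. If $\mu=0$, then $\varphi(-\hat z)\le0$, which forces $\varphi=0$. Hence $\mu\neq0$, and we divide by $\mu(k_0)>0$. ∎

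## 3. Lagrange Multiplier Theorem with Positive Operators

This section gives the upper bound in (1). The multiplier has the same form as in [5]. We allow the separating functional $\mu$ to vary with the point of the improvement set, and use Helly's theorem to keep $\varphi$ fixed.

**Theorem 3.1.** *Let $E$ and $E'$ be improvement sets such that every convex combination of $n+1$ points of $E'$ lies in $E$. Let $(x_0,y_0)$ be a weak $E$-optimal point of a regular problem (VP). Then there is $\varphi\in P^+$ such that $Tz=\varphi(z)k_0$ is a positive $E'$-multiplier at $(x_0,y_0)$, and*
$$-T\big(G(x_0)\cap(-P)\big)\subset(\operatorname{int}K\cup\{0\})\setminus\operatorname{int}E'.$$

*Proof.* For $e\in E'$ let
$$\Omega_e=\{(\mu,\varphi)\in B\times P^+\mid\mu(u)-\varphi(z)\le\mu(e),\ \forall(u,z)\in M\},$$
and let $\Psi_e$ be its projection to $Z^*$. The set $\Omega_e$ is convex and weak* closed. On it we have $\varphi(-\hat z)\le\max_{\mu\in B}\mu(e-\hat u)$. This bounds $\varphi$, since $\varphi\in P^+$ and $-\hat z\in\operatorname{int}P$. Thus $\Omega_e$ and $\Psi_e$ are compact and convex.

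Let $e_0,\dots,e_n\in E'$ and let $D$ be their convex hull. Then $D+\operatorname{int}K\subset\operatorname{int}E$, so Lemma 2.1(ii) and (iii) give a point of $\Psi_{e_0}\cap\dots\cap\Psi_{e_n}$. Since $\dim Z^*=n$, Helly's theorem yields $\varphi\in\bigcap_{e\in E'}\Psi_e$. Put $Tz=\varphi(z)k_0$.

For each $e\in E'$ choose $\mu$ with $(\mu,\varphi)\in\Omega_e$. For $(u,z)\in M$ we have
$$\mu(u-Tz)=\mu(u)-\varphi(z)\le\mu(e),$$
so $u-Tz\notin e+\operatorname{int}K$. As $\operatorname{int}E'=E'+\operatorname{int}K$, condition (3) holds for $E'$.

Finally, let $z_0\in G(x_0)\cap(-P)$. Then $-Tz_0$ is a nonnegative multiple of $k_0$. It lies outside $\operatorname{int}E'$ because $(0,z_0)\in M$. ∎

**Theorem 3.2.** *Let $E\subset K$ be an improvement set and let $r=\min\{m,n+1\}$. Every weak $E$-optimal point of a regular problem has a positive $rE$-multiplier of rank at most one. If $K=\mathbb R^m_+$ and $E=E_p$, the factor $r$ can be replaced by $r^{1-1/p}$.*

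*Proof.* Let $w$ be a convex combination of $n+1$ points of $E$. We claim that
$$w=\sum_{i=1}^rt_ie_i,\qquad e_i\in E,\quad t_i\ge0,\quad\sum_{i=1}^rt_i\ge1.\tag{4}$$
Suppose that a representation of this kind has more than $m$ positive coefficients. Its vectors satisfy a nontrivial relation $\sum a_ie_i=0$, and we may assume $\sum a_i\ge0$. Some $a_i$ is negative, because $K$ is pointed and $e_i\in K\setminus\{0\}$. Adding a suitable positive multiple of $(a_i)$ to $(t_i)$ removes a term, keeps the coefficients nonnegative and does not decrease their sum. Repeating this step proves (4).

Some $t_i$ in (4) is at least $1/r$, so $rw\in e_i+K\subset E$. Thus Theorem 3.1 applies with $E'=rE$. If $E=E_p$, nonnegativity of the vectors $e_i$ gives
$$\|w\|_p\ge\|(t_1,\dots,t_r)\|_p\ge r^{1/p-1},$$
and Theorem 3.1 applies with $E'=r^{1-1/p}E_p$. ∎

**Remark 3.1.** One multiplier serves for all improvement sets $E\subset K$ for which $(x_0,y_0)$ is weak $E$-optimal. To see this, apply Theorem 3.2 to their union.

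**Remark 3.2.** Theorem 3.2 and [5, Theorem 5.1] have different scopes. The latter admits some nonconvex problems and infinite-dimensional $Z$. The former requires no convexity condition involving $E$.

## 4. Lower Bound for Positive Operators

We now show that the factors in Theorem 3.2 are optimal, even among positive operators of arbitrary rank.

**Theorem 4.1.** *Let $m$ be finite, $r=\min\{m,n+1\}$, $1\le p\le\infty$ and $0<c<r^{1-1/p}$. There is a regular linear problem with a weak $E_p$-optimal point $(x_0,y_0)$ such that $G(x_0)=0$ and*

(i) *no positive operator is a $cE_p$-multiplier at $(x_0,y_0)$;*

(ii) *for every integer $s\ge0$, no operator of rank at most $s$, of any sign, is a $\frac{c}{s+1}E_p$-multiplier at $(x_0,y_0)$.*

*Proof.* Put $a=r^{-1/p}$ and choose $\delta>0$ with $c(1/r+\delta)<a$. Partition $\{1,\dots,m\}$ into nonempty sets $J_1,\dots,J_r$, and define
$$\mu_i(u)=\sum_{j\in J_i}u_j+\delta\sum_{j=1}^mu_j,$$
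$$S=\{(u,z)\in\mathbb R^m\times\mathbb R^n\mid\mu_i(u)\le a+z_i\ \ (1\le i<r),\quad\mu_r(u)\le a\}.$$
Let $F(u,z)=-u$, $G(u,z)=z$, $x_0=(0,0)$ and $y_0=0$. Then $M=S$, and $(0,-a\mathbf 1)$ is a Slater point.

If $(u,z)$ is feasible and $u\in\operatorname{int}K$, then each sum $\sum_{j\in J_i}u_j$ is less than $a$. Hence $\|u\|_p<ar^{1/p}=1$. So $(x_0,y_0)$ is weak $E_p$-optimal.

Let $T\in L(Z,Y)$, and let $b_1,\dots,b_n$ be the unit vectors of $\mathbb R^n$. Let $\Lambda_T$ be the set of probability vectors $\lambda\in\mathbb R^r$ with
$$\sum_{i=1}^r\lambda_i\mu_i(Tb_l)=\lambda_l,\qquad1\le l<r.\tag{5}$$
For $v\in\mathbb R^m$, the condition $(v+Tz,z)\in S$ is a system of $r$ linear inequalities in $z\in\operatorname{span}\{b_1,\dots,b_{r-1}\}$. By Farkas' lemma it is solvable if and only if
$$\sum_{i=1}^r\lambda_i\mu_i(v)\le a,\qquad\forall\lambda\in\Lambda_T.\tag{6}$$

Suppose that for some index $h$ and some $\theta\ge 0$ we have
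$$\lambda_h\le\theta,\qquad\forall\lambda\in\Lambda_T,\tag{7}$$
and let $c'>0$ satisfy $c'(\theta+\delta)<a$. Take $j\in J_h$ and $v=c'\mathbf 1_{\{j\}}+\eta\mathbf 1$ with $\eta>0$. Then $v\in\operatorname{int}(c'E_p)$. The left side of (6) is at most $c'(\theta+\delta)+\eta m(1+\delta)$, so (6) holds for small $\eta$. By (3), $T$ is not a $c'E_p$-multiplier. It therefore suffices to establish (7) with $\theta=1/r$ in case (i), and with $\theta=(s+1)/r$ in case (ii).

(i) Let $T\in L^+$. It is enough to show that $\Lambda_T$ has at most one element. Suppose that $\lambda\ne\lambda'$ both belong to it, with $\lambda_r\le\lambda'_r$. Let $\lambda''$ be the last probability vector on the ray from $\lambda$ through $\lambda'$. It satisfies (5), and $\lambda''_l=0$ for some $l$ with $\lambda'_l<\lambda_l$. In particular $l<r$ and $\lambda_l>0$.

Now $Tb_l\in\mathbb R^m_+$, and every $\mu_i$ has strictly positive coefficients. So the $l$th equation in (5) for $\lambda''$ forces $Tb_l=0$. The same equation for $\lambda$ then gives $\lambda_l=0$, a contradiction.

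(ii) Let $H\subset\mathbb R^r$ be the space of all real solutions of (5). For $\lambda\in H$, the numbers $\lambda_1,\dots,\lambda_{r-1}$ are the first $r-1$ coordinates of a vector in the range of $T^*$. Hence $d=\dim H\le s+1$.

By Auerbach's lemma, $(H,\|\cdot\|_1)$ has a basis of unit vectors $w^1,\dots,w^d$ whose coefficient functionals have norm one. Thus $\lambda_i\le\sum_k|w^k_i|$ for all $\lambda\in\Lambda_T$ and all $i$. These $r$ upper bounds add up to $d$, so one of them is at most $(s+1)/r$. ∎

Theorem 3.2 and Theorem 4.1(i) with $p=\infty$ prove (1). They also show that the exact factor for positive multipliers and the set $E_p$ is $\min\{m,n+1\}^{1-1/p}$. The smallest nontrivial case of the construction already shows the role of the sign.

**Example 4.1.** Take $m=2$, $n=1$, $p=\infty$ and $\delta=1/10$, so that
$$S=\{(u,z)\mid1.1u_1+0.1u_2\le1+z,\quad0.1u_1+1.1u_2\le1\}.$$
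There is no positive $cE_\infty$-multiplier for $c<5/3$. In contrast, $Tz=(11z/12,-z/12)$ satisfies $\mu_i(u-Tz)\le1$ on $S$ for $i=1,2$. It is therefore an $E_\infty$-multiplier.

**Remark 4.1.** The assumption $E\subset K$ cannot be dropped from Theorem 3.2. In Example 4.1 the point $(x_0,y_0)$ is weak $E$-optimal for the open improvement set $E=\{u\mid\max\{\mu_1(u),\mu_2(u)\}>1\}$. For positive $T$, the set $\{u-Tz\mid(u,z)\in S\}$ contains a half-plane, by (6) and the proof of (i). The complement of $cE$ contains no line. So there is no positive $cE$-multiplier for any $c>0$.

## 5. Lagrange Multiplier Theorem without Sign Restriction

The upper bound in (2) follows from a projection lemma for nonnegative functions. It is a one-sided counterpart of the Kadets–Snobar theorem [12]; see [13] for sampling versions of that theorem. For a continuous real function $f$ on a nonempty compact space $Q$, put
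$$\|f\|=\max_Q|f|,\qquad\rho(f)=\max\{0,\max_Qf\}.$$

We use the following result of Barvinok, which rests on the sparsification theorem of [14].

**Lemma 5.1.** [15, Lemma 3.1]. *Let $H$ be a space of continuous real functions on $Q$, of finite dimension $d\ge1$. There are points $\omega_1,\dots,\omega_{4d}\in Q$, not necessarily distinct, such that $\|f\|\le3\sqrt d\,\max_i|f(\omega_i)|$ for all $f\in H$.*

In [15] this is stated for linear functions on a compact subset of $\mathbb R^d$. The form above follows by mapping $Q$ into $\mathbb R^d$ with a basis of $H$.

**Lemma 5.2.** *Let $V$ be a linear space of continuous real functions on $Q$. Let $U\subset V$ be a subspace of dimension $m\le\infty$ and finite codimension $n$, where $m,n\ge1$. Then $V=U\oplus W$ for a subspace $W$ such that*
$$\rho(u)\le31\sqrt{\min\{m,n\}}\;\rho(u+w)$$
*for all nonnegative $u\in U$ and all $w\in W$.*

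*Proof.* We first find an $n$-dimensional subspace $W_0\subset V$ and a number $c_0<31\sqrt{\min\{m,n\}}$ such that

(a) $\rho(u)\le c_0\,\rho(u+w)$ for all nonnegative $u\in U$ and all $w\in W_0$;

(b) $\rho(w)>0$ for all nonzero $w\in W_0$.

*Case $m\ge n$.* Apply Lemma 5.1 to a $2n$-dimensional subspace $H\subset V$, and divide the $8n$ points into $n$ groups of eight. Let $W_0\subset H$ be an $n$-dimensional space of functions whose values sum to zero on each group. For $w\in W_0$ we have $|w(\omega_i)|\le7\rho(w)$, and hence
$$\|w\|\le21\sqrt{2n}\,\rho(w).$$
This gives (b). If $u\ge0$, then $\rho(w)\le\rho(u+w)$, so
$$\rho(u)\le\rho(u+w)+\|w\|\le(1+21\sqrt{2n})\,\rho(u+w).$$
Since $1+21\sqrt{2n}<31\sqrt n$, (a) holds.

*Case $m<n$.* Apply Lemma 5.1 to $U$, and divide the $4m$ points into $m$ groups of four. As $\dim V=m+n$ is finite, there is a finite set $Q_0\subset Q$ on which no nonzero element of $V$ vanishes identically. Let $\nu_j(f)$ be half the average of $f$ over the $j$th group plus half its average over $Q_0$. Let $W_0\subset V$ be an $n$-dimensional subspace annihilated by $\nu_1,\dots,\nu_m$.

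Each point of the $j$th group has weight at least $1/8$ in $\nu_j$. So for nonnegative $u\in U$ and $w\in W_0$,
$$\rho(u)\le24\sqrt m\,\max_j\nu_j(u)=24\sqrt m\,\max_j\nu_j(u+w)\le24\sqrt m\,\rho(u+w).$$
This is (a). If $w\in W_0$ and $w\le0$, then $\nu_1(w)=0$ forces $w$ to vanish on $Q_0$. Hence $w=0$, which proves (b).

It remains to move $W_0$ to a complement of $U$. Let $\pi:V\to V/U$ be the quotient map, and choose a linear map $A:W_0\to V$ with $\pi A$ invertible. Then $\pi|_{W_0}+t\pi A$ is invertible for all but finitely many $t$. For these $t$, the space $W_t=\{w+tAw\mid w\in W_0\}$ is a complement of $U$.

By (b) and compactness of the unit sphere of $W_0$, there is $\beta>0$ with $\|Aw\|\le\beta\rho(w)$ on $W_0$. For $t>0$ and $u\ge0$ it follows that
$$\rho(u+w+tAw)\ge\rho(u+w)-t\beta\rho(w)\ge(1-t\beta)\,\rho(u+w).$$
Thus, for $0<t<1/\beta$, (a) holds for $W_t$ with the constant $c_0/(1-t\beta)$. We take $W=W_t$ for a sufficiently small admissible $t>0$. ∎

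**Theorem 5.1.** *Let $E\subset K$ be an improvement set and let $c=31\sqrt{\min\{m,n\}}$. Every weak $E$-optimal point of a regular problem has a $cE$-multiplier $T\in L(Z,Y)$.*

*Proof.* Suppose first that $M_0\cap\operatorname{int}K=\varnothing$. Apply Lemma 2.1(iii) with $D=\{0\}$ and put $Tz=\varphi(z)k_0$. Then $\mu(u-Tz)\le0$ on $M$, whereas $\mu>0$ on $\operatorname{int}(cE)\subset\operatorname{int}K$. So $T$ is a $cE$-multiplier.

Otherwise, Lemma 2.1(i) gives $(u_1,z_1)\in M$ with $u_1\in\operatorname{int}K$ and $z_1\in-\operatorname{int}P$. Then $M$ contains the neighborhood $(u_1-K)\times(z_1+P)$ of the origin. Hence its polar
$$Q=\{\omega\in(Y\times Z)^*\mid\omega\le1\text{ on }M\}$$
is weak* compact. Let $R(u,z)$ be the continuous function $\omega\mapsto\omega(u,z)$ on $Q$. By the bipolar theorem,
$$(u,z)\in M\iff\rho(R(u,z))\le1.\tag{8}$$
For $v\in K$ we have $(-tv,0)\in M$ for all $t>0$, and therefore $R(v,0)\ge0$.

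Let $V=R(Y\times Z)$ and $U=R(Y\times\{0\})$. The dimension of $U$ is at most $m$, and its codimension in $V$ is at most $n$. There is a complement $W$ of $U$ such that $\rho(f)\le c\,\rho(f+w)$ for all nonnegative $f\in U$ and all $w\in W$. This is trivial if $U=\{0\}$ or $U=V$, and follows from Lemma 5.2 otherwise.

For each vector $b$ of a basis of $Z$, write $R(0,b)=R(y_b,0)+w_b$ with $y_b\in Y$ and $w_b\in W$, and put $Tb=-y_b$. This defines $T\in L(Z,Y)$ with $R(Tz,z)\in W$ for all $z\in Z$.

Suppose that $(u,z)\in M$ and $v=u-Tz\in\operatorname{int}(cE)$. Then $v\in K$ and $R(u,z)=R(v,0)+R(Tz,z)$. Consequently
$$\rho(R(v,0))\le c\,\rho(R(u,z))\le c.$$
By (8), $v/c\in M_0\cap\operatorname{int}E$, contrary to Lemma 2.1(ii). Thus (3) holds for $cE$. ∎

**Remark 5.1.** Let $m$ be finite and $r=\min\{m,n+1\}$. By Theorem 4.1(ii) with $p=\infty$, the operator in Theorem 5.1 must in some problems have rank at least $\sqrt r/31-1$. To reach a square-root loss one must therefore give up both positivity and bounded rank.

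## 6. Lower Bound for Arbitrary Operators

Here we construct linear programs in which every operator incurs a large loss. The constraint coefficients come from a random polytope all of whose projections of large rank are very asymmetric about the origin. This phenomenon is due to Gluskin, Litvak and Tomczak-Jaegermann [16]. We prove the version that we need, with an explicit number of vertices.

**Lemma 6.1.** *For every integer $N\ge528$ there are $\xi_1,\dots,\xi_{N^3}\in\{-1,1\}^N$ with the following property. For each subspace $H\subset\mathbb R^N$ with $\dim H\ge N/2$, there are $z\in H$ and an index $i$ such that*
$$\langle z,\xi_i\rangle\ge\tfrac1{30}\sqrt{N/\ln N},\qquad\langle z,\xi_j\rangle\ge-\tfrac12\quad(j\ne i).$$

*Proof.* Choose the $\xi_i$ independently and uniformly, and put $t=\sqrt{8N\ln N}$. Fix an orthogonal projection $\Pi$ of rank at least $N/2$. Call $i$ *short* if $\langle\Pi\xi_i,\xi_i\rangle<N/4$. Join distinct indices $i,j$ by an edge if $\langle\Pi\xi_i,\xi_j\rangle<-t$. Call $i$ *good* if it is isolated in this graph and not short.

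The variable $\langle\Pi\xi_i,\xi_i\rangle$ has mean $\operatorname{tr}\Pi\ge N/2$ and variance $2\sum_{k\ne l}\Pi_{kl}^2\le2N$. By Chebyshev's inequality, $i$ is short with probability at most $32/N$. Given $\xi_j$, Hoeffding's inequality bounds the probability of the edge $ij$ by $\exp(-t^2/(2N))=N^{-4}$.

Suppose that no index is good. Color a spanning forest of the graph properly with two colors, and let $I$ be a larger color class. Then $|I|\ge N^3/2$, and each $i\in I$ is short or has a neighbor outside $I$.

For a fixed set $I$, and conditionally on $(\xi_j)_{j\notin I}$, these $|I|$ events are independent. Each has probability at most $32/N+N^3N^{-4}\le1/16$. Summing over $I$, the probability that no index is good is at most
$$2^{N^3}\cdot16^{-N^3/2}=2^{-N^3}.$$

By the usual volume estimate, the set of orthogonal projections of rank at least $N/2$ contains a $1/N$-net for the operator norm with at most $(1+2N)^{N^2}<2^{N^3}$ elements. We can therefore fix the $\xi_i$ so that every element of the net has a good index.

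Let $\Pi_H$ be the orthogonal projection onto $H$, and let $i$ be good for an element $\Pi$ of the net with $\|\Pi-\Pi_H\|\le1/N$. Replacing $\Pi$ by $\Pi_H$ changes each $\langle\Pi\xi_i,\xi_j\rangle$ by at most $1$. Hence
$$\langle\Pi_H\xi_i,\xi_i\rangle\ge N/4-1\ge N/5,\qquad\langle\Pi_H\xi_i,\xi_j\rangle\ge-t-1\ge-3\sqrt{N\ln N}\quad(j\ne i).$$
The vector $z=\Pi_H\xi_i/(6\sqrt{N\ln N})$ has the required properties. ∎

For the objectives we use graphs of polynomials over a finite field, a standard family of sets with small intersections (see [17]).

**Theorem 6.1.** *Let $q\ge11$ be a prime, $q^2\le m<\infty$ and $n\ge3q^2\ln q$. There are a regular linear problem, an improvement set $E\subset\mathbb R^m_+$ and a weak $E$-optimal point at which no $T\in L(Z,Y)$ is a $cE$-multiplier for any $0<c\le q/32$. The set $E$ is a finite union of translates of $\mathbb R^m_+$.*

*Proof.* Put $N=\lceil3q^2\ln q\rceil\le n$. Then
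$$528\le N\le q^3,\qquad q^2+1\le N/2,\qquad N/\ln N\ge q^2.$$
Regard $\mathbb R^N$ as the span of the first $N$ unit vectors of $\mathbb R^n$, and take $\xi_1,\dots,\xi_{N^3}$ from Lemma 6.1.

Identify the first $q^2$ coordinates of $\mathbb R^m$ with $\mathbb F_q\times\mathbb F_q$. There are $q^9\ge N^3$ polynomials of degree at most $8$ over $\mathbb F_q$. Let $\Gamma_1,\dots,\Gamma_{N^3}$ be the graphs of distinct ones. Then $|\Gamma_i|=q$, and $|\Gamma_i\cap\Gamma_j|\le8$ for $i\ne j$. Define
$$\mu_i(u)=\frac1q\sum_{k\in\Gamma_i}u_k,\qquad\varphi_i(z)=\sum_{l=1}^N(1+\xi_{il})z_l,\qquad E=\bigcup_{i=1}^{N^3}\big(\mathbf 1_{\Gamma_i}+\mathbb R^m_+\big),$$
$$S=\{(u,z)\in\mathbb R^m\times\mathbb R^n\mid\mu_i(u)\le1+\varphi_i(z),\ \ 1\le i\le N^3\}.$$
Let $F(u,z)=-u$, $G(u,z)=z$, $x_0=(0,0)$ and $y_0=0$.

All coefficients of $\mu_i$ and $\varphi_i$ are nonnegative, so $M=S$. The point $(0,-\mathbf 1/(2N))$ is a Slater point. A feasible point has $\mu_i(u)\le1$ for all $i$, whereas each $u\in\operatorname{int}E=E+\operatorname{int}\mathbb R^m_+$ has $\mu_i(u)>1$ for some $i$. Thus $(x_0,y_0)$ is weak $E$-optimal.

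Let $T\in L(Z,Y)$ and put
$$H=\Big\{z\in\mathbb R^N\ \Big|\ \sum_{l=1}^Nz_l=0,\quad(Tz)_k=0\ \ (1\le k\le q^2)\Big\}.$$
Then $\dim H\ge N-q^2-1\ge N/2$. For $z\in H$ and every $j$ we have $\varphi_j(z)=\langle z,\xi_j\rangle$ and $\mu_j(Tz)=0$. Lemma 6.1 gives $z\in H$ and an index $i$ with
$$\varphi_i(z)\ge q/30,\qquad\varphi_j(z)\ge-1/2\quad(j\ne i).$$

Let $0<c\le q/32$, and put $v=c\mathbf 1_{\Gamma_i}+\frac14\mathbf 1$ and $u=v+Tz$. Then
$$\mu_i(u)=c+\tfrac14\le1+\varphi_i(z),\qquad\mu_j(u)\le\frac{8c}q+\frac14\le\frac12\le1+\varphi_j(z)\quad(j\ne i).$$
Therefore $(u,z)\in M$, while $u-Tz=v\in\operatorname{int}(cE)$. By (3), $T$ is not a $cE$-multiplier. ∎

**Corollary 6.1.** *The estimates (2) hold for all finite $m$ and all $n\ge2$.*

*Proof.* The upper bound is Theorem 5.1. Let $\sigma=\sqrt{\min\{m,n/\ln n\}}$. Since $\gamma(m,n)\ge1$, we may assume $\sigma>80$. Bertrand's postulate gives a prime $q$ with $0.4\sigma<q\le0.8\sigma$. Then $q\ge11$, $q^2\le m$ and $q\le\sqrt n$. Hence
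$$3q^2\ln q\le1.92\cdot\frac n{\ln n}\cdot\frac{\ln n}2\le n.$$
Theorem 6.1 gives $\gamma(m,n)\ge q/32>\sigma/80$. ∎

**Remark 6.1.** A square-root loss caused by insisting on linear rules is also known in a different setting, for affine policies in two-stage robust optimization [18].

## 7. Weak E-Duality

Finally we consider the dual problem of [5]. For an improvement set $E$ and $T\in L^+$, let
$$\Phi_E(T)=\{y\in L(S,T)\mid(y-\operatorname{int}E)\cap L(S,T)=\varnothing\}.$$
The feasible set of the dual problem $(\mathrm{VD})_E$ is $\bigcup_{T\in L^+}\Phi_E(T)$. A feasible point $\bar y$ is a *weak $E$-optimal solution* of $(\mathrm{VD})_E$ if $y-\bar y\notin\operatorname{int}E$ for every feasible $y$.

**Theorem 7.1.** *Let $r=\min\{m,n+1\}$.*

(i) *Let $E\subset K$ be an improvement set, and let $(x_0,y_0)$ be a weak $E$-optimal point of a regular problem with $0\in G(x_0)$. Then $y_0$ is a weak $rE$-optimal solution of $(\mathrm{VD})_{rE}$.*

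(ii) *If $m$ is finite and $0<c<r$, there is a linear problem satisfying the assumptions of* (i) *with $E=E_\infty$ for which $(\mathrm{VD})_{cE}$ has no feasible point in $y_0+K$.*

*Proof.* (i) Since $0\in G(x_0)$, we have $y_0\in L(S,T')$ for every $T'\in L^+$. The multiplier $T$ of Theorem 3.2 therefore gives $y_0\in\Phi_{rE}(T)$. If $y\in\Phi_{rE}(T')$, then $y_0\in L(S,T')$ implies $y-y_0\notin\operatorname{int}(rE)$.

(ii) Take the problem of Theorem 4.1 with $p=\infty$. Suppose that $y\in\Phi_{cE}(T)\cap(y_0+K)$ for some $T\in L^+$. Then $y_0-\operatorname{int}(cE)\subset y-\operatorname{int}(cE)$, so $T$ is a positive $cE$-multiplier by Remark 2.1. This contradicts Theorem 4.1(i). ∎

**Remark 7.1.** In the same problem $L(x_0,T)=\{y_0\}$ for every $T$. Hence no pair $(x_0,T)$ with $T\in L^+$ is a weak $cE$-saddle point in the sense of [5, Definition 6.1].

## 8. Concluding Remarks

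For regular problems with a finite-dimensional constraint space, the multiplier and strong duality conclusions of [5] extend to every improvement set $E\subset K$ after dilation by $\min\{m,n+1\}$. Linear programs show that this factor is exact for all finite $m$ and $n$. Multipliers of unrestricted sign and rank reduce the factor to $O(\sqrt{\min\{m,n\}})$, and this order is optimal when $m\le n/\ln n$. For larger finite $m$, a gap of order at most $\sqrt{\ln n}$ remains in (2), and we have not determined the exact order there.
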